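# SEQUENTIAL SYSTEMS OF LINEAR EQUATIONS ALGORITHMS WITH BOUNDED SHARED MEMORY – A CUBE ROOT LOWER BOUND FOR INEQUALITY CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iteration of an algorithm of sequential systems of linear equations (SSLE) can be carried out in a few sweeps through the constraints, each constraint keeping its own multiplier and adding its term to a shared matrix. We give a lower bound for all algorithms that sweep the constraints in their given order and share at most $s$ bits. Randomization and unlimited computation are allowed. For $n$ variables and $m\ge s\cdot\mathrm{poly}(n)$ two-sided linear constraints, reducing the error at the analytic center by a factor $\varepsilon$ requires, in the worst case, at least of order $\min\{n/\Lambda,\ (n\ln^2(1/\varepsilon)/\Lambda)^{1/3}\}$ sweeps, where $\Lambda=\ln(2sn)$. Exact solution requires $\lfloor n/2\rfloor$ sweeps. The hard problems can be chosen nondegenerate. When $\varepsilon$ is bounded away from zero, the data have $O(\ln m)$ bits, $s\approx m^{2/3}$ and $m\ge n^{20}$, an algorithm is given which attains the bound up to a factor $O((\ln m)^{1/3})$.

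*Key words:* Inequality constraints, Sequential systems of linear equations, Iteration complexity, Lower bounds, Chebyshev approximation, Streaming algorithms.

## 1. Introduction

QP-free algorithms treat the problem

$$(IP)\qquad \min\ f(x)\quad s.t.\quad g_j(x)\le 0\ \ \text{for all } j,\qquad x\in E^n,$$

by solving linear systems in place of quadratic programs. Improving the method of Panier, Tits and Herskovits [2], Gao, Guo, He and Wu [1] obtained global and one-step superlinear convergence with four systems and one coefficient matrix per iteration. Their analysis does not bound the number of iterations. We ask how far this number could be reduced by more systems, other multiplier and Hessian updates, or a better line search.

The obstruction already appears in the following special case of (IP):

$$(SP)\qquad \min\ f(x)=c^Tx\quad s.t.\quad |a_j^Tx|\le 1,\quad j=1,\cdots,m,$$

where $c\neq0$ and the *rows* $a_j$ span $E^n$. The origin is the analytic center, and the optimal value $f^*$ is negative. For $0\le\varepsilon<1$, an *$\varepsilon$-solution* is a feasible $x$ with

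$$f(x)-f^*\le\varepsilon\,(f(0)-f^*),\qquad\text{i.e.,}\qquad f(x)\le(1-\varepsilon)f^*.$$

We write $L=\ln(1/\varepsilon)$. Finding an $\varepsilon$-solution amounts to solving the Chebyshev approximation problem

$$\tau^*=\min\{\max_j|a_j^Ty|\ :\ c^Ty=-1\}=-1/f^* \tag{1.1}$$

within the factor $1/(1-\varepsilon)$.

Apart from logarithmic factors, $\sqrt m\,L$ linear systems suffice for linear programming [3], and so do $\sqrt n\,L$ systems with randomization [4]. For (1.1) with fixed $\varepsilon$, the number was reduced to $m^{1/3}$ in Refs.[5,6] and to $n^{1/3}$ in Ref.[7].

The known polynomial lower bounds restrict either the iterates or the access to the data. Ref.[8] concerns methods that follow the central path. Refs.[9,10] concern nonsmooth convex functions given by a local oracle. Ref.[11] concerns deterministic methods that use only matrix-vector products. None of them covers an arbitrary algorithm which reads every constraint, forms a whole coefficient matrix and factorizes it.

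Such an algorithm does, however, combine the constraints through a small amount of shared data. This is the only property that we use. The resulting class of *sweep algorithms* is the multi-pass streaming model, enlarged by an unlimited private memory for each constraint.

The closest earlier work belongs to the streaming model. Linear programs can be solved in about $\sqrt n\,L$ passes [12], and exactly in $O(nr)$ passes while storing $m^{1/r}\mathrm{poly}(n,\ln m)$ rows [13]. The lower bound of Ref.[13] is for $n=2$, and excludes at most logarithmically many passes. Ref.[14] treats (1.1) in one pass, where a factor of about $\sqrt n$ is attainable. Refs.[15,16] bound the total communication in distributed versions. To our knowledge, no lower bound polynomial in $n$ was known for the number of passes at fixed accuracy, with arbitrary polynomial memory and polynomially many constraints.

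For sweep algorithms with $s$ shared bits and $m\ge s\cdot\mathrm{poly}(n)$, we prove three results.

(1) Order $\min\{n/\Lambda,(nL^2/\Lambda)^{1/3}\}$ sweeps are necessary, where $\Lambda=\ln(2sn)$. For exact solution, $\lfloor n/2\rfloor$ are necessary.

(2) These bounds persist under all the assumptions that Ref.[1] places on the problem.

(3) If $\varepsilon$ is bounded away from zero and $m^{1/2}\mathrm{poly}(n,\ln m)$ rows can be stored, then $O(1+(nL^2)^{1/3})$ sweeps suffice. Thus the exponent $1/3$ is the correct one in this range.

The lower bound rests on the following idea. The space $E^d$ contains $N$ vectors whose mutual cosines are at most $\delta$ in absolute value, as soon as $d$ is of order $\delta^{-2}\ln N$. Hence a permutation of $N$ objects, much too long for the shared memory, can be written as constraints between two small blocks of variables. A chain of $T$ blocks makes the optimal value depend on the end of a path through these permutations, and a sweep discovers only one step of that path. Each link weakens the dependence by a factor $1-O(\delta)$. So we take $\delta\approx L/T$, and the chain needs $n=Td\approx T^3L^{-2}\ln N$ variables.

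Chains of nearly orthogonal vectors go back to Nemirovski [9], and following a path through unknown maps is the pointer chasing problem of Nisan and Wigderson [17]. The new step is the encoding (3.2)-(3.3), which joins the two.

Section 2 defines the algorithms. Section 3 proves the lower bound, and section 4 draws its consequences for the rate of convergence. Section 5 gives the matching algorithm. Section 6 states what remains open.

## 2. Sweep Algorithms

A sweep algorithm knows $n,m,c,\varepsilon$ and a random seed independent of the problem. It obeys the following three rules.

**S1.** There is a shared *register* of $s$ bits. Each constraint $j$ also has a private memory of unlimited size, which initially holds $a_j$.

**S2.** A *sweep* visits $j=1,\cdots,m$ in this order. The visit replaces the register and the $j$-th private memory by arbitrary functions of these two, of $j$, of the number of the sweep and of the seed.

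**S3.** The output is an arbitrary function of the final register and the seed.

The algorithm *solves* a family of problems in $T$ sweeps if, for each of them, its output after $T$ sweeps is an $\varepsilon$-solution with probability at least $2/3$.

Algorithm A of Ref.[1] can be organized in this way when its shared quantities are kept in finite precision. For constraints $g_j(x)=a_j^Tx-1$, each of its systems has the form

$$Hd+\sum_j\lambda_ja_j=h,\qquad \mu_ja_j^Td+g_j\lambda_j=v_j.$$

Eliminating $\lambda_j$ whenever $g_j<0$ turns the first equation into

$$\Big(H-\sum_{g_j<0}\frac{\mu_j}{g_j}a_ja_j^T\Big)d+\sum_{g_j=0}\lambda_ja_j=h-\sum_{g_j<0}\frac{v_j}{g_j}a_j. \tag{2.1}$$

One sweep accumulates the sums in (2.1) and collects the active constraints. Under the linear independence assumption of Ref.[1], there are at most $n$ of these. The register then determines $d$, and each constraint recovers its own $\lambda_j$ at the next visit.

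The four systems take four sweeps, and the bending parameter $\phi_k$ of Ref.[1] takes a fifth. A sixth tests all trial steps of the line search, using one bit for each. With $\beta$-bit numbers and $O(n^2\beta)$ trial steps, an iteration therefore takes six sweeps, and $s=O(n^2\beta)$.

The rules allow much more. Once (2.1) is assembled, any number of right-hand sides computed from the register cost nothing. With $s$ polynomial in $n$, one sweep may assemble polynomially many matrices, evaluate barrier derivatives at polynomially many points, or sample rows by leverage scores. Any subproblem on the stored rows may be solved exactly.

## 3. The Lower Bound

Fix integers $s\ge1$ and $T\ge2$, and put

$$N=10^4sT^5,\qquad [N]=\{1,\cdots,N\}.$$

Suppose that $0<\delta<1$, $D\ge1$, and that $u_1,\cdots,u_N\in E^d$ satisfy

$$u_i^Tu_i=D,\qquad |u_i^Tu_k|\le\delta D\quad(i\ne k). \tag{3.1}$$

Set $\rho=(1+\delta)/(1-\delta)$. Let $n\ge dT$ and $m\ge n+NT$, and let $x_1,\cdots,x_T\in E^d$ be disjoint blocks of the variable $x$.

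Take permutations $\pi_1,\cdots,\pi_{T-1}$ of $[N]$ and a map $\pi_T:[N]\to\{0,1\}$. The problem $P(\pi)$ has the objective $f(x)=-u_1^Tx_1$ and $T$ groups of constraints. For $l<T$, group $l$ is

$$\big|(1+\delta)\,u_i^Tx_l-(1-\delta)\,u_{\pi_l(i)}^Tx_{l+1}\big|\le2\delta\qquad(i\in[N]). \tag{3.2}$$

Group $T$ is

$$|u_i^Tx_T|\le\begin{cases}1,&\text{if }\pi_T(i)=1;\\ \delta,&\text{if }\pi_T(i)=0\end{cases}\qquad(i\in[N]). \tag{3.3}$$

To group 1 we add the $n$ bounds $\|x\|_\infty\le1$, and enough zero rows to reach $m$ constraints. The groups are listed in the order $T,T-1,\cdots,1$. After division by the right-hand sides, $P(\pi)$ has the form (SP), and group $l$ depends on $\pi_l$ alone.

Define the *path* by $i_1=1$ and $i_{l+1}=\pi_l(i_l)$ for $l<T$. We call $\pi_T(i_T)$ the *final bit*.

**Lemma 3.1.** *If the final bit is 1, then $f^*\le-1$. If it is 0, then $f^*\ge-1+(1+\delta)\rho^{-T}$.*

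*Proof.* Suppose that the final bit is 1. Set $x_l=u_{i_l}/D$ for every $l$, and set the other variables to zero. For $i=i_l$, the left side of (3.2) equals $2\delta$. For $i\ne i_l$ we have $\pi_l(i)\ne i_{l+1}$, so by (3.1) the left side is at most $(1+\delta)\delta+(1-\delta)\delta=2\delta$. The constraints (3.3) and the bounds hold as well. Hence $x$ is feasible, and $f(x)=-1$.

Suppose that the final bit is 0. For a feasible $x$, put $\xi_l=1-u_{i_l}^Tx_l$. Taking $i=i_l$ in (3.2) gives $(1-\delta)\xi_{l+1}\le(1+\delta)\xi_l$, while (3.3) gives $\xi_T\ge1-\delta$. Therefore

$$1+f(x)=\xi_1\ge(1-\delta)\rho^{1-T}=(1+\delta)\rho^{-T}.\qquad\square$$

The next two lemmas show that $T-1$ sweeps do not determine the final bit. They adapt the argument of Ref.[17] to permutations and $T$ groups. Entropy $\mathcal H$ and mutual information $\mathcal I$ are measured in natural logarithms. For random variables $Y$ and $W$, let $\Delta(Y|W)\in[0,1]$ be the total variation distance between the law of $Y$ given $W$ and the uniform law. It is a function of $W$.

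**Lemma 3.2.** *Let $\pi$ be a uniformly random permutation of $[N]$, or a uniformly random map $[N]\to\{0,1\}$. If $\mathcal I(\pi;W)\le sT$, then*

$$\frac1N\sum_{i=1}^N\mathbb E\,\Delta(\pi(i)|W)\le\frac1{10T}.$$

*Proof.* Let $\nu\in\{N,2\}$ be the size of the range of $\pi$. Let $h=100sT^3$, so that $h\le N/2$. For a set $J$ of $h$ indices, the restriction $\pi_J$ has entropy at least $h\ln\nu-h^2/N$. For bits this is clear, and for permutations it follows from

$$\sum_{k<h}\ln\frac N{N-k}\le\sum_{k<h}\frac k{N-k}\le\frac{h^2}N.$$

By subadditivity of entropy,

$$\sum_{i\in J}\big(\ln\nu-\mathcal H(\pi(i)|W)\big)\le h\ln\nu-\mathcal H(\pi_J|W)\le\frac{h^2}N+sT.$$

Averaging over $J$, we obtain

$$\frac1N\sum_{i=1}^N\big(\ln\nu-\mathcal H(\pi(i)|W)\big)\le\frac hN+\frac{sT}h=\frac2{100T^2}.$$

By Pinsker's inequality, the $i$-th term is at least $2\,\mathbb E\,\Delta(\pi(i)|W)^2$. The Cauchy–Schwarz inequality completes the proof. $\square$

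**Lemma 3.3.** *Let $\pi_1,\cdots,\pi_T$ be independent and uniformly random. After $T-1$ sweeps on $P(\pi)$, any function of the register and the seed equals the final bit with probability less than $3/5$.*

*Proof.* We may fix the seed. Call the content of the register, when a sweep leaves group $l$, a *message* of that group. Each message is a function of $\pi_l$ and of the earlier messages, because these also determine the private memories of the group.

For $1\le l\le T$, let $W_l$ consist of $i_1,\cdots,i_l$ and all messages that precede the message of group $l$ in sweep $l$. Since group $T$ is visited first, $W_T$ contains all messages of the $T-1$ sweeps. Put

$$\gamma_l=\mathbb E\,\Delta(\pi_l(i_l)|W_l).$$

Given the earlier messages, the value of a message of group $k$ restricts only $\pi_k$. The same is true of a condition $\pi_k(i_k)=i_{k+1}$ with prescribed indices. Thus each event $\{W_l=w\}$ is a product of sets, one for each $\pi_k$, and conditionally on it $\pi_k$ is uniform on its own set. In particular $\gamma_1=0$, since $W_1$ does not restrict $\pi_1$.

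Let $l\ge2$. The messages of group $l$ in sweeps $1,\cdots,l-1$ already belong to $W_{l-1}$, because group $l$ is visited before group $l-1$. Passing to $W_l$ adds only $i_l=\pi_{l-1}(i_{l-1})$ and messages of other groups. Hence $\pi_l$ has the same law given $W_l$ as given $W_{l-1}$.

Write $\psi(i)=\Delta(\pi_l(i)|W_{l-1})$ for $i\in[N]$. These numbers lie in $[0,1]$ and are determined by $W_{l-1}$. Moreover, $\mathbb E\,\Delta(i_l|W_{l-1})=\gamma_{l-1}$. It follows that

$$\gamma_l=\mathbb E\,\psi(i_l)\le\gamma_{l-1}+\frac1N\sum_{i=1}^N\mathbb E\,\psi(i). \tag{3.4}$$

Let $\pi'$ denote all the maps except $\pi_l$. Given $\pi'$, the variable $W_{l-1}$ is determined by $l-1$ messages of group $l$, each having $s$ bits. Since $\pi'$ is independent of $\pi_l$,

$$\mathcal I(\pi_l;W_{l-1})\le\mathcal I(\pi_l;W_{l-1}|\pi')\le\mathcal H(W_{l-1}|\pi')\le sT.$$

Lemma 3.2 and (3.4) now give $\gamma_l\le\gamma_{l-1}+1/(10T)$, so $\gamma_T<1/10$. A function of $W_T$ equals $\pi_T(i_T)$ with probability at most $1/2+\gamma_T$. $\square$

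It remains to choose the vectors. Both choices below are standard.

**Lemma 3.4.** (i) *For every integer $q\ge2$, (3.1) can be satisfied with $\delta=1/q$, $D=d=\lceil4q^2\ln N\rceil$ and $u_i\in\{-1,1\}^d$.*

(ii) *It can be satisfied with $d=2$, $D=1$, $\delta=1-1/(3N^2)$ and rational entries of $O(\ln N)$ bits.*

*Proof.* (i) Choose all signs independently and uniformly. By Hoeffding's inequality, a given pair violates (3.1) with probability at most $2\exp(-d/(2q^2))\le2/N^2$. There are fewer than $N^2/2$ pairs.

(ii) Take $u_i=(1-t^2,\,2t)^T/(1+t^2)$ with $t=i/N$. The polar angles $2\arctan t$ lie in $(0,\pi/2]$ and differ by at least $1/N$. Thus $0\le u_i^Tu_k\le\cos(1/N)\le1-1/(3N^2)$ for $i\ne k$. $\square$

Combining these lemmas gives the main theorem.

**Theorem 3.5.** *Let $T\ge2$, $N=10^4sT^5$ and $m\ge n+NT$. Suppose that either*

(i) *$0<\varepsilon<1$ and $n\ge80\,T\max\{1,T^2/L^2\}\ln N$; or*

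(ii) *$0\le\varepsilon\le(6N^2)^{-T}$ and $n\ge2T$.*

*Then there is a finite family of problems (SP), with a common objective and rational entries of $O(\ln m)$ bits, which has the following property. Every sweep algorithm with $s$ shared bits and fewer than $T$ sweeps fails, on some member, to return an $\varepsilon$-solution with probability greater than $2/5$.*

*Proof.* In case (i), use Lemma 3.4(i) with $q=\lceil\max\{2,3T/L\}\rceil$. Then $q\le4\max\{1,T/L\}$, so $dT\le5q^2T\ln N\le n$. Since $\delta\le1/2$,

$$T\ln\rho\le\frac{2\delta T}{1-\delta^2}\le\frac{3T}q\le L.$$

In case (ii), use Lemma 3.4(ii), for which $\rho\le6N^2$. In both cases the problems $P(\pi)$ are defined, their entries have $O(\ln m)$ bits, and $\varepsilon\le\rho^{-T}$.

Let $x$ be an $\varepsilon$-solution. By Lemma 3.1,

$$f(x)\le-1+\rho^{-T}\ \text{ if the final bit is 1},\qquad f(x)\ge-1+(1+\delta)\rho^{-T}\ \text{ if it is 0}. \tag{3.5}$$

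So comparing $f(x)$ with a fixed number gives the final bit. By Lemma 3.3, the probability of returning an $\varepsilon$-solution, averaged over $\pi$, is less than $3/5$. $\square$

## 4. Rate of Convergence

We first express Theorem 3.5 in terms of the accuracy. Set

$$\Lambda=\ln(2sn),\qquad T_\varepsilon=\min\Big\{\frac n\Lambda,\ \Big(\frac{nL^2}\Lambda\Big)^{1/3}\Big\}.$$

**Theorem 4.1.** *Consider sweep algorithms with $s$ shared bits.*

(i) *If $0<\varepsilon<1$ and $m\ge n+sT_\varepsilon^6$, solving all problems (SP) requires at least $T_\varepsilon/1120-2$ sweeps.*

(ii) *If $n\ge4$ and $m\ge160sn^6$, solving them exactly requires at least $\lfloor n/2\rfloor$ sweeps.*

*Proof.* (i) Let $T=\lfloor T_\varepsilon/1120\rfloor$. If $T<2$, there is nothing to prove. Otherwise $T\le n$ gives $\ln N\le14\Lambda$, and hence

$$80\,T\max\{1,T^2/L^2\}\ln N\le1120\,\Lambda\max\{T,T^3/L^2\}\le n.$$

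Also $NT=10^4sT^6\le sT_\varepsilon^6$. Thus Theorem 3.5(i) applies.

(ii) Apply Theorem 3.5(ii) with $T=\lfloor n/2\rfloor$. $\square$

The problems $P(\pi)$ may be degenerate, whereas the superlinear convergence theorem of Ref.[1] requires a regular solution. A perturbation removes this difference.

**Theorem 4.2.** *Apart from the bound on the length of the entries, Theorems 3.5 and 4.1 remain true for problems with the following two properties.*

(i) *At every feasible point, the active gradients are linearly independent.*

(ii) *The solution is unique, and has exactly $n$ active constraints, all with positive multipliers.*

*Proof.* In all the problems $P(\pi)$, written in the form (SP), replace the $j$-th right-hand side by $b_j$ and the objective vector by $c'$. We choose $(b,c')$ close to $((1,\cdots,1),c)$ and independently of $\pi$.

If linearly dependent constraints are active together, then $b$ satisfies a nontrivial linear equation determined by those constraints. There are finitely many problems and finitely many sets of constraints. Hence (i) holds for all $b$ outside finitely many hyperplanes.

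Similarly, choose $c'$ outside every subspace spanned by fewer than $n$ rows of any of the problems. The Kuhn-Tucker conditions at a solution then require $n$ positive multipliers. The corresponding constraints are active at every solution, so (i) implies (ii).

The optimal values are continuous in $(b,c')$, since the feasible sets are compact and contain $0$ in their interiors. Thus a small perturbation preserves a strict separation between the two cases of (3.5). Finally, divide row $j$ by $b_j$. Group $l$ still depends on $\pi_l$ alone, so Lemma 3.3 is unaffected. $\square$

These problems have compact feasible sets and satisfy linear independence, strict complementarity and the second order sufficient conditions. Now take any algorithm with $O(1)$ sweeps per iteration and $s$ polynomial in $n$, such as the implementation of Algorithm A in section 2. On regular problems with polynomially many constraints, it needs

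$$\Omega\big((n/\ln n)^{1/3}\big)$$

iterations to halve the initial error, whatever its asymptotic order of convergence.

## 5. Algorithm B

We now show that the cube root can be attained. The algorithm uses Clarkson's reweighting [18], with the large multiplying factor of Ref.[13]. This ensures that each constraint is violated in only a few rounds. We add a regularization, which keeps consecutive points close, and then average the points.

The regularizing norm comes from a known fact on volumetric spanners (see Ref.[19]). We include its proof.

**Lemma 5.1.** *Every finite nonempty set $Z\subset E^n$ contains vectors $z_1,\cdots,z_{2n}$, with repetitions allowed, such that every $a\in Z$ satisfies*

$$(a^Ty)^2\le\sum_{i=1}^{2n}(z_i^Ty)^2\qquad(\forall y\in E^n). \tag{5.1}$$

*Proof.* Work in the span of $Z$, whose dimension $k$ we may assume positive. Choose the list to maximize $\det G$, where $G=\sum z_iz_i^T$. Append $a$ to the list and put $G'=G+aa^T$. Summing over the $2n+1$ members $z$, we have

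$$(2n+1)\det G\ge\sum_z\det(G'-zz^T)=(2n+1-k)\det G'.$$

Hence $1+a^TG^{-1}a=\det G'/\det G<2$, and (5.1) follows from the Cauchy–Schwarz inequality. $\square$

Each constraint keeps a private weight $w_j$. A *round* is a sweep in which $S$ indices are drawn independently, with probabilities proportional to the weights, and their rows are appended to the register. This is done by reservoir sampling, using the running sum of the weights. At the end of the round, the register defines a set $V$ of indices. Each $j\in V$ multiplies its weight by $M$ at the start of its next visit.

**ALGORITHM B.**

*Parameters.* $\varepsilon\in(0,1)$, an integer $r\ge1$, and

$$p=\Big\lceil\frac{(16r^4n(1-\varepsilon)^2)^{1/3}}\varepsilon\Big\rceil,\qquad K=2p+2r+1,\qquad \eta=\frac\varepsilon{2n(r+1)},$$

$$M=\lceil(3m)^{1/r}\rceil,\qquad S=\lceil MK(2n\ln(m+1)+\ln(3K))\rceil.$$

*Data.* $w_j=1$ $(j=1,\cdots,m)$.

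*Step 1. Computation of a norm.* Perform $r+1$ rounds. In each, apply Lemma 5.1 to the stored rows, and let $V$ be the set of all $j$ for which $a_j$ fails (5.1). Then let $Q$ be the sum of $z_iz_i^T$ over all $r+1$ lists, and write $\|y\|_Q^2=y^TQy$. If $Q$ is singular, stop.

*Step 2. Computation of trial points.* Perform rounds $t=1,\cdots,2p+r$. In round $t$, let $(y_t,\tau_t)$ be the solution, and $\Phi_t$ the value, of

$$\min\ \tau^2+\eta\|y\|_Q^2\quad s.t.\quad c^Ty=-1,\quad |a^Ty|\le\tau\ \text{ for all stored rows }a. \tag{5.2}$$

Let $V=V_t=\{j\mid |a_j^Ty_t|>\tau_t\}$.

*Step 3. Averaging.* Among $t=1,\cdots,2p$, select $p$ indices with the smallest values of $\Phi_{t+r}-\Phi_t$. Let $\bar y$ be the mean of the corresponding points $y_t$. In one more sweep, find a row attaining $\bar\tau=\max_j|a_j^T\bar y|$. Return $x=\bar y/\bar\tau$.

The points and matrices above are functions of the stored rows and the seed, so they need not be kept in the register.

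**Lemma 5.2.** *With probability at least $2/3$, every index belongs to at most $r$ of the sets $V$.*

*Proof.* In each round, $V$ contains no sampled index. It also belongs to a family of at most $(m+1)^{2n}$ sets that is fixed before the round. Indeed, in Step 1 it is determined by a list of $2n$ rows. In Step 2, the Kuhn-Tucker conditions and Carathéodory's theorem show that the solution of (5.2) is already determined by at most $n+1$ rows.

A fixed set carrying more than the fraction $1/(MK)$ of the total weight is missed by the sample with probability at most

$$e^{-S/(MK)}\le(m+1)^{-2n}/(3K).$$

There are at most $K$ rounds. So, with probability at least $2/3$, every $V$ carries at most that fraction. The total weight then grows by a factor at most $1+1/K$ per round, and remains below $3m\le M^r$. An index belonging to $k$ of the sets has weight $M^k$, whence $k\le r$. $\square$

**Theorem 5.3.** *Algorithm B returns an $\varepsilon$-solution of (SP) with probability at least $2/3$, using at most*

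$$K+1=O\big(r+r^{4/3}\varepsilon^{-1}(nL^2)^{1/3}\big)$$

*sweeps. If the entries of the rows have at most $\beta$ bits, it uses $O(m^{1/r}K^2n^2\beta\ln(mK))$ shared bits.*

*Proof.* The number of sweeps follows from $1-\varepsilon\le L$. The register holds at most $KS+1$ rows and a sum of weights, which gives the bound on the memory.

Assume the event of Lemma 5.2. Every row satisfies (5.1) in at least one round of Step 1. Therefore

$$\max_j(a_j^Ty)^2\le\|y\|_Q^2\le2n(r+1)\max_j(a_j^Ty)^2\qquad(\forall y\in E^n), \tag{5.3}$$

and $Q$ is nonsingular. Substituting a solution of (1.1) in (5.2), we obtain

$$0\le\Phi_t\le\Phi:=(1+\varepsilon)(\tau^*)^2,\qquad \tau_t\le\sqrt\Phi.$$

The feasible sets of (5.2) decrease with $t$. Thus the optimality condition at $(y_t,\tau_t)$ gives

$$\eta\|y_{t'}-y_t\|_Q^2\le\Phi_{t'}-\Phi_t\qquad(t'\ge t).$$

The $2p$ nonnegative numbers $\Phi_{t+r}-\Phi_t$ have sum at most $r\Phi$. Hence each selected $t$ satisfies

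$$\|y_{t'}-y_t\|_Q\le\omega:=\sqrt{\frac{r\Phi}{\eta p}}\qquad(t\le t'\le t+r). \tag{5.4}$$

Fix $j$ and a selected $t$. If $j\notin V_t$, then $|a_j^Ty_t|\le\sqrt\Phi$. If $j\in V_t$, there is some $t'\in(t,t+r]$ with $j\notin V_{t'}$, and (5.3)-(5.4) give $|a_j^Ty_t|\le\sqrt\Phi+\omega$. The second case occurs at most $r$ times. Averaging and using the definition of $p$, we have

$$\bar\tau\le\sqrt\Phi+\frac rp\,\omega=\tau^*\sqrt{1+\varepsilon}\,\Big(1+\sqrt{\frac{2n(r+1)r^3}{\varepsilon p^3}}\Big)\le\tau^*\Big(1+\frac\varepsilon2\Big)\Big(1+\frac\varepsilon{2(1-\varepsilon)}\Big)\le\frac{\tau^*}{1-\varepsilon}.$$

So $x$ is feasible, and $f(x)=-1/\bar\tau\le(1-\varepsilon)f^*$. $\square$

The following theorem gives one range in which both bounds apply.

**Theorem 5.4.** *Fix $\varepsilon_0\in(0,1)$ and a sufficiently large constant $C_0$. Let $\varepsilon_0\le\varepsilon<1$, let $m\ge n^{20}$ be sufficiently large, and let $s=\lfloor m^{2/3}\rfloor$. Let $T^*$ be the least number of sweeps in which an algorithm with $s$ shared bits solves all problems (SP) with rational entries of at most $C_0\ln m$ bits. Then*

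$$C_1\Big(\frac{nL^2}{\ln m}\Big)^{1/3}-2\le T^*\le C_2\big(1+(nL^2)^{1/3}\big),$$

*where $C_1,C_2>0$ depend only on $\varepsilon_0$.*

*Proof.* With $r=2$, Algorithm B has $K=O(n^{1/3})$ and uses $O(m^{1/2}n^{8/3}\ln^2m)$ bits. This is at most $s$ for large $m$, which proves the upper bound.

For large $m$ we also have $1\le\Lambda\le\ln m$ and $n+sT_\varepsilon^6\le n+m^{29/30}\le m$. Thus Theorem 4.1(i) applies, and its problems have entries of $O(\ln m)$ bits. If $n\ge\ln m$, then $T_\varepsilon$ is at least a constant multiple of $(nL^2/\ln m)^{1/3}$, because $L\le\ln(1/\varepsilon_0)$. If $n<\ln m$, the stated lower bound is negative for small $C_1$. $\square$

Since $\varepsilon$ may approach 1, this also covers large approximation factors. In the same range of $m$ and $s$, solving (1.1) within a factor $\kappa\ge2$ takes $(n/\kappa^2)^{1/3}$ sweeps, up to an additive constant and a factor $O((\ln m)^{1/3})$.

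## 6. Concluding Remarks

For sufficiently many constraints, and a register whose size is a fixed power of $m$ less than one, the number of sweeps is now known at both ends of the accuracy scale. At fixed accuracy, Theorem 5.4 determines it up to a factor $O((\ln m)^{1/3})$. For exact solution, Theorem 4.1(ii) matches the order $n$ of Ref.[13].

We have not closed the gap in between. For $\varepsilon=1/n$ and polynomial $m$, our lower bound is about $n^{1/3}$, while the upper bound of Ref.[12] is about $n^{1/2}$.

The restriction on the register cannot be dropped, since a register able to hold all the rows solves the problem in one sweep. For the same reason, the lower bounds say nothing about registers of infinite precision. They also use the given order of the constraints. That order is immaterial for algorithms which combine the contributions of the constraints only through sums and maxima, as in (2.1).
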